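\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\one}{\mathbf{1}}

\title{Gaussian in Total Variation: Significance Tests for\\
Misspecified Linear Models up to Dimension $n/\log n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Significance tests in linear regression treat the estimated coefficient vector
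as Gaussian. For the usual estimators this is false once the number $d$ of
features exceeds $\sqrt n$, where $n$ is the number of labels. Existing results
in higher dimension therefore justify particular statistics, such as one
coefficient or a maximum.

We construct a randomized estimator of the best linear approximation whose
entire $d$-dimensional law is within total variation distance $\delta$ of a
Gaussian with the correct mean and a reported covariance. Every procedure
designed for Gaussian estimates then keeps its finite-sample guarantee, up to
$\delta$. The covariance matches the fixed-dimension asymptotic covariance of
the machine learning assisted estimator of Teng and Yuan, with a vanishing
error. For bounded leverage and residuals, the method needs order $d\log n$
labels and $d\log^2 n$ unlabeled points, and we prove that the number of labels
is optimal. The main tool is an explicit multiplier scheme that turns a sample
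from an unknown distribution into a Gaussian vector centered at the population
mean, with exponentially small error.
\end{abstract}

\section{Introduction}

Most of what practitioners do with a regression starts from the statement
$\hat w\sim\Nor(w^*,V)$. The coefficient test and the model test use it, and so
do simultaneous intervals, false discovery rate control, shrinkage and selective
inference. The statement is exact for a linear ground truth with Gaussian noise.
In a \emph{misspecified linear model}, $w^*$ is only the best linear
approximation of an unknown function, and the statement has to come from a limit
theorem.

\citet{TY} obtain such a theorem with the help of machine learning. They fit a
model on a training set, compute its linear approximation from unlabeled data,
and correct it by an average over a validation set. The result is asymptotically
normal for fixed $d$. They leave two questions open: what happens in high
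dimension, and how the machine learning model affects efficiency.

The first question meets a basic obstacle. An average of $n$ independent vectors
in $\R^d$ need not be close to Gaussian when $d\gg\sqrt n$. This happens even
with a perfect machine learning model and a known design, and adding Gaussian
noise on the scale of the standard errors does not help
(Proposition~\ref{prop:avg}). Removing bias is therefore not enough. The
literature has responded by studying one class of statistics at a time.

In this work we show that the obstacle belongs to the estimator and not to the
problem. With a different estimator, the full statement
$\hat w\sim\Nor(w^*,V)$ holds in total variation up to dimension $n/\log n$.

We first treat the mean of an arbitrary distribution. We weight the observations
by suitable random multipliers and add Gaussian noise whose covariance is coupled
to them. This cancels all the non-Gaussian cumulants at once, without estimating
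any of them (Theorem~\ref{thm:mean}). We then run this device inside a recursion
that inverts the unknown design matrix and preserves Gaussianity
(Theorem~\ref{thm:main}). The machine learning model enters the covariance
through its residuals, by the same formula as in fixed dimension. Finally, we
show that no estimator can be Gaussian at the root-$n$ scale with
$d\le n\le c\,d\log d$ labels, however many unlabeled points it has
(Theorem~\ref{thm:lower}).

\section{Related Work}

Three lines of research are close to ours: \emph{Parameter Inference} under
misspecification, \emph{Gaussian Approximation} of sums, and \emph{Comparison of
Experiments}.

\textbf{Parameter Inference} for the best linear approximation goes back to
\citet{White}; see also \citet{Buja}. Unlabeled data and fitted models are used
by \citet{CC}, \citet{TY}, \citet{Azriel} and \citet{PPI}. For one linear
contrast, \citet{CKR} prove asymptotic normality for $d$ up to about $n^{2/3}$,
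and \citet{CK} reach $d\log^2n=o(n)$. Corollary~\ref{cor:sup} gives the joint law
of all $d$ coefficients, in total variation, in the latter range. Those two
papers use moment conditions, whereas we follow \citet{TY} in assuming
boundedness.

\textbf{Gaussian Approximation} fixes the statistic, an average, and restricts
the events. For rectangles, $d$ may be exponentially large \citep{CCKK,LM}. For
convex sets and isotropic summands of norm $O(\sqrt d)$, the bound of
\citet{Ling} is of order $d^{3/2}/\sqrt n$, and that of \citet{FK} allows $d$ up
to about $n^{2/5}$. We change the statistic and allow all events.

\textbf{Comparison of Experiments} asks when data from one model can be
transformed into data from another. Gaussian approximations in Le Cam's sense
\citep{Nussbaum,Carter,RS} preserve the information exactly, and they require the
effective number of parameters to be below $\sqrt n$. We give up a vanishing
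fraction of the information and obtain a one-sided comparison in a much larger
range. \citet{BBH} and \citet{LBP} construct efficient transformations out of
specified parametric families. In our setting the source distribution is unknown.

Several ingredients are borrowed. Multipliers that match a fixed number of
moments are familiar from the wild bootstrap \citep{Mammen}. A Poisson sample
size turns a product into an unbiased estimate of an exponential \citep{BPRF}.
Lemma~\ref{lem:mult} can be read as a nonnegative unbiased estimator, a notion
studied by \citet{JT}. The proof of Theorem~\ref{thm:mean} uses a Lindeberg
interpolation and the trace argument of \citet{AW}. To our knowledge, the
multiplier scheme and the three theorems are new.

\section{Preliminaries}

We write $\|\cdot\|$ for Euclidean and operator norms, $\TV$ for total variation
distance, and $\varphi_u$ for the density of $\Nor(0,u)$.

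\begin{definition}[Linear Approximation]
Let $(x,y)$ be a random element of $\R^d\times\R$ with $\Sigma=\E xx^T$
invertible. The target is
$w^*=\arg\min_w\E(y-x^Tw)^2=\Sigma^{-1}\E xy$.
\end{definition}

\begin{definition}[Model and Data]
A machine learning model $f:\R^d\to\R$ is trained on a separate training set and
is treated as fixed. We observe a validation set of $n$ independent copies of
$(x,y)$ and, independently, $N$ unlabeled independent copies of $x$.
\end{definition}

We assume nothing about the form of $\E[y\mid x]$, and $f$ need not be
consistent.

\begin{assumption}[Bounded Leverage]\label{as:x}
$x^T\Sigma^{-1}x\le\Lambda$ almost surely, for a known $\Lambda$.
\end{assumption}

\begin{assumption}[Bounded Residuals]\label{as:y}
$\E y^2\le1$, and almost surely $|y-f(x)|\le B_1$ and $|f(x)-x^Tw^*|\le B_2$, for
known $B_1\ge1/n$ and $B_2\ge0$.
\end{assumption}

Necessarily $\Lambda\ge d$, and the design assumptions of \citet{TY} give
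$\Lambda=O(d)$. Define
\[
z=x\,(y-f(x)),\qquad z'(w)=x\,(f(x)-x^Tw),\qquad\text{so that}\qquad
\E z+\E z'(w)=\Sigma(w^*-w).
\]
Solving the empirical version of $\E z+\E z'(w)=0$ gives the estimator of
\citet{TY}, with the design estimated from the unlabeled set. Its asymptotic
covariance for fixed $d$ is our benchmark:
\begin{equation}\label{eq:Vstar}
V_*=\Sigma^{-1}\Big(\frac{\Cov\,z}{n}+\frac{\Cov\,z'(w^*)}{N}\Big)\Sigma^{-1}
\preceq\sigma^2\Sigma^{-1},\qquad
\sigma^2\triangleq\frac{B_1^2}{n}+\frac{B_2^2}{N}.
\end{equation}

The next definition introduces the random weights behind our method.

\begin{definition}[Multipliers]\label{def:mult}
For $0<\epsilon\le1/2$, let $b=1+\epsilon$ and $\mu=\epsilon/(1+\epsilon)$. A
\emph{multiplier pair} $(a,c)$ consists of a variable $c>0$ with the generalized
inverse Gaussian density
\[
q(c)=\frac{b^2}{\sqrt{2\pi}}\,c^{-5/2}\exp\Big(-\frac{(b-\mu c)^2}{2c}\Big),
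\]
together with $a=b-\mu c$.
\end{definition}

Suppose that we shift a Gaussian by $a$ and lower its variance by $c$. On
average, the effect is exactly the \emph{first-order Taylor term} of a unit
shift, except far out in one tail.

\begin{lemma}[Linearizing a Shift]\label{lem:mult}
The function $q$ is a probability density, $\E a=1$, and
$\E[c\,e^{\mu^2c/2}]=(1+\epsilon)e^{\epsilon}$. For $u>0$, let
$k_u(t)=\E[\varphi_{u-c}(t-a)\one\{c<u\}]$. Then
\begin{equation}\label{eq:exact}
k_u(t)=\varphi_u(t)-\varphi_u'(t)\qquad\text{for all }t\ge b-\mu u.
\end{equation}
If $\mu u\ge2b$, then $\int(k_u-\varphi_u+\varphi_u')_+\le e^{-\mu^2u/8}$.
\end{lemma}

\section{Estimation}

This section has three parts: a) making an average Gaussian; b) handling an
unknown design; c) the resulting asymptotics. The proofs are in
Appendix~\ref{app:proofs}.

\subsection{Making an Average Gaussian}

\begin{definition}[Gaussianized Average]\label{def:G}
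Fix $L\ge1$. Let $Z$ be a random vector in $\R^d$, let $\lambda,R>0$ and
$0<\epsilon\le1/2$, and let $V\succ0$. Draw $\nu\sim\mathrm{Poisson}(\lambda)$
and take independent copies $Z_1,\dots,Z_\nu$ of $Z$, replacing by $0$ those of
norm larger than $R$. Draw independent multiplier pairs $(a_i,c_i)$ and
$g\sim\Nor(0,I)$. Set
\[
W=V-\frac1{\lambda^2}\sum_{i=1}^\nu c_iZ_iZ_i^T,\qquad
\G(Z;\lambda,R,V,\epsilon)=\frac1\lambda\sum_{i=1}^\nu a_iZ_i+W^{1/2}g,
\]
provided that $W\succeq\kappa I$, where $\kappa=18LR^2/(\epsilon\lambda)^2$.
Otherwise the output is a failure symbol $\bot$.
\end{definition}

\begin{theorem}[Gaussianizing a Mean]\label{thm:mean}
Let $\E\|Z\|^2<\infty$, $\theta=\E Z$ and $T=\G(Z;\lambda,R,V,\epsilon)$.
\begin{enumerate}
\item[(i)] If $\|Z\|\le R$ almost surely, then for every Borel set
$A\subset\R^d$,
\[
\PP(T\in A)\le\Nor(\theta,V)(A)+\lambda e^{-L}.
\]
\item[(ii)] Whether or not $Z$ is bounded, if
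\begin{equation}\label{eq:budget}
V\succeq(1+3\epsilon)\frac{\E ZZ^T}{\lambda}
+\frac{23LR^2}{\epsilon^2\lambda^2}I,
\end{equation}
then
$\TV\big(\Law(T),\Nor(\theta,V)\big)\le(\lambda+d)e^{-L}
+\sqrt{\lambda\,\PP(\|Z\|>R)}$.
\end{enumerate}
\end{theorem}

\textbf{Remark:} The first term in \eqref{eq:budget} is the usual sampling
variance, once $Z$ is approximately centered. If $\E ZZ^T\asymp I$ and
$R^2\asymp d$, the second term is of lower order as soon as $dL\ll\lambda$. The
reason for the theorem is that, by Lemma~\ref{lem:mult}, each observation acts
\emph{linearly} on the law of the output. That law can therefore depend on the
distribution of $Z$ only through its mean.

When the distribution of $x$ is known, Theorem~\ref{thm:mean} solves the
regression problem directly. Let $w^f=\Sigma^{-1}\E xf(x)$ be the linear
approximation of the model. Since $w^*=w^f+\Sigma^{-1}\E z$, we obtain the
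following.

\begin{corollary}[Known Design]\label{cor:known}
Under Assumptions~\ref{as:x} and \ref{as:y}, let
$\hat w=w^f+\Sigma^{-1/2}\G(\Sigma^{-1/2}z;\lambda,\sqrt\Lambda B_1,V,\epsilon)$,
with $\hat w=\bot$ if $\G$ fails or if $\nu>n$. For all $n$, $d$, $V$ and every
Borel set $A\subset\R^d$,
\[
\PP(\hat w\in A)\le\Nor(w^*,\Sigma^{-1/2}V\Sigma^{-1/2})(A)+\lambda e^{-L}.
\]
\end{corollary}

A Gaussian test that does not reject on $\bot$ is thus valid, up to
$\lambda e^{-L}$, even when $V$ is chosen too small. A poor choice of $V$ costs
power only.

\subsection{Inverting the Unknown Design}

With finitely many unlabeled points, plugging in an estimate of $\Sigma^{-1}$
would bring back bias and non-Gaussian error. We iterate instead. After a rough
whitening, $F=I-\E xx^T$ is small, and the update
$w\mapsto w+\E z+\E z'(w)$ multiplies the error $w-w^*$ by $F$. If both
expectations are replaced by Gaussianized averages, the iterates form a linear
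Gaussian system.

The covariance of this system depends on the unknown $F$. To cancel the
dependence, we feed one extra Gaussian vector into all the rounds. Define
$\alpha_k>0$ and $\beta_k$ by
\begin{equation}\label{eq:series}
\sum_{k\ge1}\alpha_kt^{2k}=1-(1-t^2)^{1/2},\qquad
\sum_{k\ge0}\beta_kt^k=(1-t^2)^{1/4}.
\end{equation}
The first series plus the square of the second equals $1$, whatever $t$ is.

\begin{definition}[The Estimator]\label{def:est}
Let $0<\epsilon\le1/20$, and let $c_1$ and $C_2$ be universal constants fixed in
the proof. Put $L=20\log((n+N)/\delta)$, $J=\lceil L\rceil$, $r=c_1\epsilon$,
$s=\sqrt\epsilon\,\sigma$, and
\[
s_k=s\sqrt{\alpha_k}\,r^{-k},\qquad t_k=10\sqrt{\Lambda L}\,s_k,\qquad
R=\sqrt{2\Lambda}\,B_1,\qquad R_k'=\sqrt{2\Lambda}\,(B_2+t_{k+1}).
\]
Every step and every call of $\G$ uses fresh observations.
\begin{enumerate}
\item \emph{Whitening.} Compute the second moment matrix $\hat\Sigma$ of
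$\lceil\epsilon N\rceil$ unlabeled points, and replace $x$ by
$\hat\Sigma^{-1/2}x$ from now on.
\item \emph{Coarse pass.} Draw $\xi\sim\Nor(0,I)$ and set $u_{J+1}=0$. For
$k=J,\dots,1$, set
\begin{align*}
u_k=u_{k+1}+s\beta_kr^{-k}\xi
&+\G\big(z;\epsilon n2^{-k},R,\tfrac12s_k^2I,\tfrac12\big)\\
&+\G\big(z'(u_{k+1});\epsilon N(2^{-k}+J^{-1}),R_k',\tfrac12s_k^2I,\tfrac12\big).
\end{align*}
\item \emph{Calibration.} Let $\tilde u$ be the last iterate of an independent
coarse pass. Let $\bar z,\hat D$ be the empirical mean and covariance of
$\lceil\epsilon n\rceil$ copies of $z$. Let $\bar z',\hat D'$ be those of
$\lceil\epsilon N\rceil$ copies of
$z'(\tilde u)\one\{\|z'(\tilde u)\|\le R_0'\}$. Put
\[
V_0=\hat D/n+C_2s^2I,\qquad V_0'=\hat D'/N+C_2s^2I,\qquad
\hat V=V_0+V_0'+s^2I.
\]
\item \emph{Correction.} Set
\begin{align*}
\hat w=u_1+s\xi
&+\bar z+\G\big(z-\bar z;(1-10\epsilon)n,2R,V_0,\epsilon\big)\\
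&+\bar z'+\G\big(z'(u_1)-\bar z';(1-10\epsilon)N,2R_0',V_0',\epsilon\big).
\end{align*}
\end{enumerate}
Return $(\hat w,\hat V)$, expressed in the original coordinates. If $\hat\Sigma$
is singular, a call fails, or the data run out, return $(0,I)$.
\end{definition}

\begin{theorem}[Gaussian Law of the Whole Coefficient Vector]\label{thm:main}
There is a universal constant $C$ with the following property. Suppose that
Assumptions~\ref{as:x} and \ref{as:y} hold, that $\varepsilon,\delta\in(0,1)$,
and that
\[
n\ge\frac{C\Lambda}{\varepsilon^3}\log\frac{n+N}{\delta},\qquad
N\ge\frac{C\Lambda}{\varepsilon^3}\log^2\frac{n+N}{\delta}.
\]
Run Definition~\ref{def:est} with $\epsilon$ a small universal multiple of
$\varepsilon$. Then
\begin{equation}\label{eq:main}
\TV\Big(\Law\big(\hat V^{-1/2}(\hat w-w^*),\hat V\big),\
\Nor(0,I_d)\otimes\Law(\hat V)\Big)\le\delta,
\end{equation}
and with probability at least $1-\delta$,
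\begin{equation}\label{eq:eff}
V_*\preceq\hat V\preceq V_*+\varepsilon\sigma^2\Sigma^{-1}.
\end{equation}
\end{theorem}

\textbf{Remark:} By \eqref{eq:main}, we may act as if $\hat V$ were fixed and
$\hat w\sim\Nor(w^*,\hat V)$. The probability of any event changes by at most
$\delta$. The sample sizes depend on $\delta$ only through its logarithm, so very
small significance levels are covered. By \eqref{eq:eff}, the effect of the
machine learning model on efficiency is given by \eqref{eq:Vstar} throughout this
range of dimensions. The estimator takes $O((n+N)d^2+Ld^3)$ arithmetic
operations.

Without unlabeled data, we use the labels themselves in place of $f(x)$.

\begin{corollary}[No Unlabeled Data]\label{cor:sup}
Suppose that we have only $n$ labeled points, that Assumption~\ref{as:x} holds,
that $\E y^2\le1$, and that $|y-x^Tw^*|\le B$ for a known $B\ge1/n$. If
$n\ge C\varepsilon^{-3}\Lambda\log^2(n/\delta)$ with $n\ge2$, then some estimator
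satisfies \eqref{eq:main} and \eqref{eq:eff} with $\sigma^2=B^2/n$ and the
sandwich covariance
$V_*=n^{-1}\Sigma^{-1}\E[(y-x^Tw^*)^2xx^T]\Sigma^{-1}$.
\end{corollary}

\subsection{Asymptotic Properties}

Letting $\varepsilon\to0$ slowly in Theorem~\ref{thm:main} gives a
high-dimensional form of the limit theorem of \citet{TY}.

\begin{corollary}[Asymptotic Normality in Total Variation]\label{cor:asym}
Under Assumptions~\ref{as:x} and \ref{as:y}, let $\Lambda=O(d)$,
$\log N=O(\log n)$ and $V_*\succeq c\,\sigma^2\Sigma^{-1}$ for a constant $c>0$.
If $d\log n=o(n)$ and $d\log^2n=o(N)$, then for any fixed $K>0$ the estimator can
be tuned so that, for all large $n$,
\[
\TV\big(\Law(\hat V^{-1/2}(\hat w-w^*)),\Nor(0,I_d)\big)\le n^{-K},
\]
and $\|V_*^{-1/2}\hat VV_*^{-1/2}-I\|\to0$ in probability.
\end{corollary}

The resulting significance tests are listed in Appendix~\ref{app:test}.

\section{Lower Bounds}

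Both results in this section use one simple scenario. Let $x=\sqrt d\,e_j$ with
$j$ uniform on $\{1,\dots,d\}$. Given $j$, let $y\sim\mathrm{Bernoulli}(p_j)$,
where $p\in[0,1]^d$ is unknown. Then $\Sigma=I$ and $w^*=p/\sqrt d$. Our
assumptions hold with $\Lambda=d$ and $B_1=B_2=1$ for any $f$ with values in
$[0,1]$. The design is known, which amounts to having unlimited unlabeled data.

\subsection{Averaging Stops at \texorpdfstring{$\sqrt n$}{root n}}
\providecommand{\texorpdfstring}[2]{#1}

\begin{proposition}\label{prop:avg}
Let all $p_j=1/4$, and let $f\equiv1/4$ be the true regression function. Let
$w^e=w^f+n^{-1}\sum_{i\le n}z_i$ be the estimator of \citet{TY} with known
design. Fix $\tau\ge0$, and let $g\sim\Nor(0,I)$ be independent of the data. If
$d/\sqrt n\to\infty$ and $d/n\to0$, then
\[
\liminf_{n\to\infty}\ \inf_{V\succeq0}\
\TV\big(\Law(w^e+\sqrt{\tau/n}\,g),\Nor(w^*,V)\big)\ge\tfrac12.
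\]
\end{proposition}

\subsection{Every Estimator Stops at $n/\log n$}

\begin{theorem}[The Number of Labels Is Optimal]\label{thm:lower}
For every $K\ge1$ there is $c_K>0$ such that the following holds whenever
$d\le n\le c_Kd\log d$. For every randomized estimator $\hat w$ based on $n$
labeled points,
\[
\sup_{p\in[0,1]^d}\TV\big(\Law(\hat w),\Nor(w^*,(K/n)I)\big)\ge0.9.
\]
\end{theorem}

\textbf{Remark:} The theorem also rules out data-driven covariances. Suppose that
\eqref{eq:main} holds and that $\hat V\preceq(K/n)I$ with probability at least
$1-\delta$. Adding $\Nor(0,(K/n)I-\hat V)$ noise to $\hat w$ gives a law within
$2\delta$ of $\Nor(w^*,(K/n)I)$. Hence the order $d\log d$ for the number of
labels in Theorem~\ref{thm:main} cannot be lowered, even if the variance may be
inflated by any constant factor.

\section{Conclusion}

A misspecified regression with bounded leverage and residuals can be converted
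into a Gaussian experiment with known covariance, at a vanishing cost in
variance. With enough unlabeled data, the threshold for this conversion is
$d\asymp n/\log n$. We do not know whether the second logarithm in the number of
unlabeled points, and hence in Corollary~\ref{cor:sup}, is necessary. The
estimator is randomized, the constants in Theorem~\ref{thm:main} are not
optimized, and we have not evaluated the method numerically.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{The Proof of Lemma~\ref{lem:mult}}

Note that $\mu+1/b=1$, that $b\mu=\epsilon$, and that
\begin{equation}\label{eq:q}
q(c)=\frac{b^2}{c^2}\,\varphi_c(b)\,e^{b\mu-\mu^2c/2}.
\end{equation}
The first time a standard Brownian motion reaches a level $b>0$ has density
$(b/c)\varphi_c(b)$. Its Laplace transform and the strong Markov property give,
for all $b>0$ and $\mu,h\ge0$,
\[
\int_0^\infty\frac bc\,\varphi_c(b)e^{-\mu^2c/2}\,dc=e^{-b\mu},\qquad
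\int_0^u\frac bc\,\varphi_c(b)\varphi_{u-c}(h)\,dc=\varphi_u(b+h).
\]
Divide each identity by $b$, differentiate in $b$ with $\mu$ and $h$ fixed, and
multiply by $-b$. This gives
\begin{align}
\int_0^\infty\frac{b^2}{c^2}\varphi_c(b)e^{-\mu^2c/2}\,dc
&=\Big(\mu+\frac1b\Big)e^{-b\mu},\label{eq:d1}\\
\int_0^u\frac{b^2}{c^2}\varphi_c(b)\varphi_{u-c}(h)\,dc
&=\Big(\frac{b+h}u+\frac1b\Big)\varphi_u(b+h).\label{eq:d2}
\end{align}
By \eqref{eq:q} and \eqref{eq:d1}, $\int q=1$. By \eqref{eq:q} and the Laplace
transform, $\E c=b$ and $\E[ce^{\mu^2c/2}]=be^{b\mu}$. Hence $\E a=b(1-\mu)=1$.

Now let $t\ge b-\mu u$ and put $h=t+\mu u-b\ge0$. Then $t-a=h-\mu(u-c)$, so
\[
q(c)\,\varphi_{u-c}(t-a)
=e^{\mu(b+h)-\mu^2u/2}\,\frac{b^2}{c^2}\varphi_c(b)\varphi_{u-c}(h).
\]
Also $e^{\mu(b+h)-\mu^2u/2}\varphi_u(b+h)=\varphi_u(t)$. By \eqref{eq:d2},
\[
k_u(t)=\Big(\frac tu+\mu+\frac1b\Big)\varphi_u(t)
=\Big(1+\frac tu\Big)\varphi_u(t),
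\]
which is \eqref{eq:exact}.

Finally, write $\psi=\varphi_u-\varphi_u'$ and $t_0=b-\mu u\le-\mu u/2$. Since
$\int k_u\le1=\int\psi$ and the two functions agree on $[t_0,\infty)$, we have
$\int_{-\infty}^{t_0}k_u\le\int_{-\infty}^{t_0}\psi$. Therefore
\[
\int(k_u-\psi)_+\le\int_{-\infty}^{t_0}(k_u+\psi_-)
\le\int_{-\infty}^{t_0}\psi_+
\le\int_{-\infty}^{t_0}\varphi_u\le e^{-\mu^2u/8}.\qquad\qed
\]

\subsection{The Proof of Theorem~\ref{thm:mean}}

We use $2\epsilon/3\le\mu\le1/3$ and $(1+\epsilon)e^\epsilon\le1+3\epsilon$, both
valid for $\epsilon\le1/2$. Until the last step we assume $\|Z\|\le R$.

\paragraph{One observation.}
Fix $A$ and write $\Gamma(m,W)=\Nor(m,W)(A)$. For $W\succeq\kappa I$, this is
smooth in $m$, with gradient bounded by $\kappa^{-1/2}$. We claim that for
$W\succeq\kappa I$ and $\|v\|\le R/\lambda$,
\begin{equation}\label{eq:step}
\E\big[\Gamma(m+av,W-cvv^T)\one\{W-cvv^T\succeq\kappa I\}\big]
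\le\Gamma(m,W)+v^T\nabla_m\Gamma(m,W)+e^{-L}.
\end{equation}
This is clear for $v=0$. Otherwise put $u=1/(v^TW^{-1}v)$. Then
$u\ge\kappa\lambda^2/R^2\ge8L/\mu^2$, and in particular $\mu u\ge2b$. Moreover,
$W-uvv^T\succeq0$, and $W-cvv^T\succ0$ exactly when $c<u$. Define
\[
h(t)=\Nor(m+tv,W-uvv^T)(A)\in[0,1].
\]
For $0\le c<u$ and any real $a$, we have
$\Gamma(m+av,W-cvv^T)=\int h(t)\varphi_{u-c}(t-a)\,dt$. So the left side of
\eqref{eq:step} is at most $\int hk_u$. Taking $c=0$ and differentiating at $a=0$
shows that $\Gamma+v^T\nabla_m\Gamma=\int h(\varphi_u-\varphi_u')$. The claim now
follows from Lemma~\ref{lem:mult}.

\paragraph{Proof of (i).}
We may assume $V\succeq\kappa I$, since otherwise $T=\bot$. Attach the triples
$(Z_i,a_i,c_i)$ to the points of a Poisson process $(\nu_t)_{0\le t\le1}$ of rate
$\lambda$. Put $v_i=Z_i/\lambda$ and
\[
m_t=(1-t)\theta+\sum_{i\le\nu_t}a_iv_i,\qquad
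Q_t=\sum_{i\le\nu_t}c_iv_iv_i^T,\qquad
M_t=\Gamma(m_t,V-Q_t)\one\{V-Q_t\succeq\kappa I\}.
\]
Then $M_0=\Nor(\theta,V)(A)$ and $\E M_1=\PP(T\in A)$. Because $Q_t$ increases,
the indicator stays zero once it vanishes. Until then, $M_t$ has derivative
$-\theta^T\nabla_m\Gamma$ between jumps. Jumps occur at rate $\lambda$, and by
\eqref{eq:step} their conditional mean is at most
$\lambda^{-1}\theta^T\nabla_m\Gamma+e^{-L}$. The gradient terms cancel, so
Dynkin's formula gives $\E M_1\le M_0+\lambda e^{-L}$.

\paragraph{The probability of failure.}
Let $\gamma=\mu^2\lambda^2/(2R^2)$, $v=Z/\lambda$ and
$\Psi=\E[e^{\gamma cvv^T}-I]$. Since $e^t-1\le te^t$ and
$\gamma\|v\|^2\le\mu^2/2$, Lemma~\ref{lem:mult} gives
\[
\lambda\Psi\preceq\lambda\gamma\,\E[ce^{\mu^2c/2}]\,\E vv^T
\preceq\gamma(1+3\epsilon)\,\E ZZ^T/\lambda.
\]
Put $H_t=\gamma Q_t-t\lambda\Psi$. The process $\tr\,e^{H_t}$ is dominated by the
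integrable variable $d\prod_{i\le\nu_1}e^{\mu^2c_i/2}$. Between jumps, its
derivative is $-\lambda\,\tr(e^{H_t}\Psi)$. By the Golden--Thompson inequality
$\tr\,e^{X+Y}\le\tr(e^Xe^Y)$, its jumps have conditional mean at most
$\tr(e^{H_{t-}}\Psi)$. Hence $\E\,\tr\,e^{H_1}\le d$. With probability at least
$1-de^{-L}$ we therefore have $H_1\preceq LI$, and then
\[
Q_1\preceq(1+3\epsilon)\frac{\E ZZ^T}\lambda
+\frac{4.5LR^2}{\epsilon^2\lambda^2}I\preceq V-\kappa I
\]
by \eqref{eq:budget}. Thus $\PP(T=\bot)\le de^{-L}$. Together with (i), this
proves (ii) for bounded $Z$.

\paragraph{Unbounded $Z$.}
The vector $Z\one\{\|Z\|\le R\}$ also satisfies \eqref{eq:budget}. Its mean is
$\theta-\Delta$, where $\Delta=\E Z\one\{\|Z\|>R\}$. By Cauchy--Schwarz and
\eqref{eq:budget}, $(w^T\Delta)^2\le\lambda\PP(\|Z\|>R)\,w^TVw$ for all $w$. So
$\|V^{-1/2}\Delta\|\le\sqrt{\lambda\PP(\|Z\|>R)}$, and this bounds the distance
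between $\Nor(\theta-\Delta,V)$ and $\Nor(\theta,V)$. \qed

\subsection{The Proof of Theorem~\ref{thm:main}}

For a random vector $Y$, write $[Y]=\|\E YY^T\|^{1/2}$. This satisfies the
triangle inequality, and $\|\E Y\|\le[Y]$. We need the following standard
consequence of the matrix Bernstein inequality \citep[Theorem~1.6]{Tropp},
applied to $Y_i-\E Y$ and to $Y_iY_i^T-\E YY^T$.

\begin{lemma}[Moment Concentration]\label{lem:bern}
Let $Y_1,\dots,Y_m$ be independent copies of $Y\in\R^d$, where $[Y]\le B$,
$\|Y\|^2\le\Lambda B^2$, $\Lambda,L\ge1$ and $m\ge\Lambda L$. With probability at
least $1-4de^{-L}$,
\[
\Big\|\frac1m\sum_iY_i-\E Y\Big\|\le CB\sqrt{\frac{\Lambda L}m},\qquad
\Big\|\frac1m\sum_iY_iY_i^T-\E YY^T\Big\|\le CB^2\sqrt{\frac{\Lambda L}m}.
\]
\end{lemma}

It suffices to prove the theorem with a universal multiple of $\epsilon$ in place
of $\varepsilon$ in \eqref{eq:eff}, assuming
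\begin{equation}\label{eq:sizes}
n\ge C_0\Lambda L/\epsilon^3,\qquad N\ge C_0\Lambda L^2/\epsilon^3.
\end{equation}
We choose $c_1\le1$ small, and then $C_0$ and $C_2$ large. The letter $C$ denotes
universal constants that do not depend on these three. By \eqref{eq:sizes} and
$B_1\ge1/n$, we have $d\le\Lambda\le n$, $\epsilon\ge1/n$, $s\ge n^{-2}$ and
$J\le N$.

Call a quantity \emph{negligible} if it is at most $C(n+N)^3e^{-L/2}$. Since
$e^{-L/2}=(\delta/(n+N))^{10}$, a sum of $O(J)$ negligible quantities is at most
$\delta/4$ when $C_0$ is large.

\paragraph{Step 1: the data suffice.}
The deterministic batch sizes and the Poisson means add up to at most
$(1-6\epsilon)n$ labeled and $(1-2\epsilon)N$ unlabeled points. By the Poisson
tail bound, the data run out with probability at most
$e^{-\epsilon^2n}+e^{-\epsilon^2N}$, which is negligible. We may therefore
analyze the algorithm with an unlimited supply of data.

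\paragraph{Step 2: whitening.}
Apply Lemma~\ref{lem:bern} to $\Sigma^{-1/2}x$. Outside an event of negligible
probability, the whitened features satisfy
\[
\|F\|\le r/4\quad\text{and}\quad\|x\|^2\le2\Lambda,\qquad
\text{where }H=\E xx^T,\quad F=I-H.
\]
We condition on such a whitening and work in the new coordinates. The relations
$\hat w\sim\Nor(w^*,\hat V)$ and \eqref{eq:eff} are preserved by linear changes
of coordinates. We have $[z]^2\le2B_1^2$ and $[z'(w^*)]^2\le2B_2^2$. Also
$\|w^*\|\le2$, because $w^{*T}Hw^*\le\E y^2\le1$. For every $u$,
\begin{equation}\label{eq:contract}
u+\E z+\E z'(u)-w^*=F(u-w^*).
\end{equation}

\paragraph{Step 3: the ideal coarse pass.}
From \eqref{eq:series}, $\alpha_1=1/2$ and
$\alpha_{k+1}/\alpha_k=(k-\frac12)/(k+1)$. So $\alpha_k$ decreases and
$k^2\alpha_k$ does not decrease. Also $\beta_0=1$, $\beta_k=0$ for odd $k$, and
$|\beta_{2j}|=|\binom{1/4}{j}|\le1/(4j)$. Hence
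$|\beta_k|\le1/(2k)\le\sqrt{\alpha_k}$ for $k\ge1$, and
\begin{equation}\label{eq:sk}
s_{k+1}\le s_k/r,\qquad s|\beta_k|r^{-k}\le s_k,\qquad s_k\ge s(2r)^{-k}.
\end{equation}
In the \emph{ideal} algorithm, each call $\G(Z;\lambda,R,V,\cdot)$ is replaced by
an exact draw from $\Nor(\E Z,V)$. By \eqref{eq:contract}, its iterates satisfy
\begin{equation}\label{eq:ideal}
u_k-w^*=-F^{J+1-k}w^*
+\sum_{j=k}^JF^{j-k}\big(s_j\zeta_j+s\beta_jr^{-j}\xi\big),
\qquad1\le k\le J+1,
\end{equation}
where $\xi,\zeta_1,\dots,\zeta_J$ are independent standard Gaussian vectors. By
\eqref{eq:sk}, the covariance of this Gaussian vector is at most
$(\frac{16}{15}+\frac{16}9)s_k^2I\preceq3s_k^2I$. Since $s_{J+1}\ge s4^L\ge2$,
its mean has norm at most $r^{J+1-k}s_{J+1}\le s_k$.

Call $u$ \emph{$k$-good} if
\[
\E_x\big[(x^T(u-w^*))^2\,\one\{|x^T(u-w^*)|>t_k\}\big]\le t_k^2e^{-L}.
\]
For fixed $x$, the variable $X=x^T(u_k-w^*)$ satisfies
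$|X|\le\sqrt{6\Lambda}\,s_k(1+|g|)$ with $g\sim\Nor(0,1)$. So $|X|>t_k$ forces
$|g|>3\sqrt L$, and Cauchy--Schwarz gives
$\E X^2\one\{|X|>t_k\}\le t_k^2e^{-2L}$. By Fubini's theorem and Markov's
inequality, the ideal $u_k$ is $k$-good with probability at least $1-e^{-L}$.

We have $z'(u)-z'(w^*)=-xx^T(u-w^*)$. Every $k$-good $u$ therefore satisfies
\begin{equation}\label{eq:good}
\PP(\|z'(u)\|>R_{k-1}')\le e^{-L},\qquad
[z'(u)-z'(w^*)]^2\le(2+2\Lambda e^{-L})t_k^2\le3t_k^2.
\end{equation}

\paragraph{Step 4: the actual coarse pass.}
We verify \eqref{eq:budget} in round $k\ge1$, assuming that $u_{k+1}$ is
$(k+1)$-good. By \eqref{eq:sk},
\[
s_k^2\ge\frac{4^ks^2}{16r^2}=\frac{4^k\sigma^2}{16c_1^2\epsilon}.
\]
For the labeled call, the right side of \eqref{eq:budget} has norm at most
\[
CB_1^2\Big(\frac{2^k}{\epsilon n}+\frac{4^k\Lambda L}{\epsilon^2n^2}\Big)
\le\frac{C4^k\sigma^2}\epsilon\le Cc_1^2s_k^2.
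\]
For the unlabeled call, the intensity $\lambda$ is at least $\epsilon N2^{-k}$,
and also at least $\epsilon N/J\ge C_0\Lambda L/(2\epsilon^2)$. By
\eqref{eq:good}, the right side of \eqref{eq:budget} has norm at most
\[
\frac{C(B_2^2+t_{k+1}^2)}\lambda
\le\frac{C2^k\sigma^2}\epsilon+\frac{C\epsilon^2s_{k+1}^2}{C_0}
\le C\Big(c_1^2+\frac1{c_1^2C_0}\Big)s_k^2.
\]
With our choice of constants, both bounds are at most $s_k^2/2$.

By Theorem~\ref{thm:mean}(ii) and \eqref{eq:good}, each call is within
$(\lambda+d)e^{-L}+\sqrt{\lambda e^{-L}}$ of its ideal version, which is
negligible. Couple the actual and ideal passes call by call. Outside $O(J)$
events of negligible probability, they coincide and each $u_k$ is $k$-good. The
same holds for the independent pass that produces $\tilde u$.

\paragraph{Step 5: calibration.}
Let $\bar B=\sqrt N\sigma\ge B_2$, $D=\Cov\,z$ and $D'=\Cov\,z'(w^*)$. By
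\eqref{eq:sizes},
\[
t_1^2=\frac{50\Lambda L\sigma^2}{c_1^2\epsilon}\le\epsilon^2\bar B^2,
\qquad\text{so that}\qquad R_0'\le C\sqrt\Lambda\,\bar B.
\]
Let $u$ be $1$-good, and let $Y$ be either $z'(u)$ or its truncation at $R_0'$.
By \eqref{eq:good},
\[
[Y-z'(w^*)]^2\le3t_1^2+2\Lambda B_2^2e^{-L}\le C\epsilon^2\bar B^2.
\]
Consequently,
\begin{equation}\label{eq:close}
\|\E Y-\E z'(w^*)\|\le C\epsilon\bar B,\qquad
\|\Cov\,Y-D'\|\le C\epsilon\bar B^2.
\end{equation}
Both calibration batches have size at least $\Lambda L/\epsilon^2$. Suppose that
$\tilde u$ is $1$-good. By Lemma~\ref{lem:bern} and \eqref{eq:close}, outside an
event of negligible probability,
\begin{equation}\label{eq:calib}
\begin{aligned}
\|\bar z-\E z\|&\le C\epsilon B_1,&\|\hat D-D\|&\le C\epsilon B_1^2,\\
\|\bar z'-\E z'(w^*)\|&\le C\epsilon\bar B,&\|\hat D'-D'\|&\le C\epsilon\bar B^2.
\end{aligned}
\end{equation}
Recall that $s^2=\epsilon\sigma^2$. Since $V_*=H^{-1}(D/n+D'/N)H^{-1}$ and
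$\|H^{-1}-I\|\le\epsilon$, it follows that
$\|\hat V-(2C_2+1)s^2I-V_*\|\le Cs^2$. For large $C_2$, this proves
\eqref{eq:eff}.

\paragraph{Step 6: the correction.}
Condition also on the calibration step, and assume \eqref{eq:calib}. This fixes
$\hat V$ and does not affect the main coarse pass. Let $u_1$ be $1$-good. By
\eqref{eq:close} and \eqref{eq:calib}, the second moment matrix of
$z'(u_1)-\bar z'$ is at most $\hat D'+C\epsilon\bar B^2I$. Since
$\|\bar z'\|\le R_0'$, the norm of this vector exceeds $2R_0'$ with probability at
most $e^{-L}$. For the last unlabeled call, the right side of \eqref{eq:budget}
is thus at most
\[
\frac{\hat D'}N
+C\Big(\frac{\epsilon\bar B^2}N+\frac{\Lambda L\bar B^2}{\epsilon^2N^2}\Big)I
\preceq\frac{\hat D'}N+Cs^2I\preceq V_0'.
\]
The same computation with $B_1$ and $n$ covers the labeled call. By
Theorem~\ref{thm:mean}(ii), both calls may be replaced by their ideal versions at
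a negligible cost.

By \eqref{eq:contract} and \eqref{eq:ideal}, the ideal output satisfies
\[
\hat w-w^*=(V_0+V_0')^{1/2}\zeta_0
+s\sum_{j=1}^J\sqrt{\alpha_j}\,(F/r)^j\zeta_j
+s\sum_{j=0}^J\beta_j(F/r)^j\xi-F^{J+1}w^*,
\]
where $\zeta_0$ is a further independent standard Gaussian vector. The right side
is Gaussian. Its mean has norm at most $4^{-J}$, and its covariance is
\[
V_0+V_0'+s^2\Big\{\sum_{j=1}^J\alpha_j(F/r)^{2j}
+\Big(\sum_{j=0}^J\beta_j(F/r)^j\Big)^2\Big\}.
\]
The matrix $F/r$ is symmetric with norm at most $1/4$. By \eqref{eq:series}, the
expression in braces is within $C4^{-J}$ of $I$. Since $\hat V\succeq s^2I$,
Pinsker's inequality shows that the ideal output is within $C4^{-J}(\sqrt d+1/s)$
of $\Nor(w^*,\hat V)$, which is negligible.

Altogether, with probability at least $1-\delta/4$, the pair
$(\hat V^{-1/2}(\hat w-w^*),\hat V)$ can be coupled to equal a pair whose first
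entry is standard Gaussian and independent of its second. This gives
\eqref{eq:main}. \qed

\subsection{The Proof of Corollary~\ref{cor:sup}}

The preceding proof uses $f(x)$ only as a random variable that is observed in
both samples. Replace it by $y$, and use the $n$ labeled points as the second
sample, so that $N=n$ and $B_2=B$. Then $z\equiv0$, so the first sample can be
simulated without data, with $B_1=1/n$. Now \eqref{eq:Vstar} is the sandwich
covariance, and $B_1^2/n+B_2^2/N\le2B^2/n$. Apply Theorem~\ref{thm:main} with
$\varepsilon/2$. \qed

\subsection{The Proof of Proposition~\ref{prop:avg}}

Here $w^f=w^*$. Let $h=\sqrt{d/n}$, $Y=\sqrt n(w^e-w^*)+\sqrt\tau g$ and
$S=\sum_j\sin Y_j$. The variable $y-1/4$ has variance $3/16$ and third moment
$3/32$. Hence
\[
\E e^{\mathrm iY_j}
=e^{-\tau/2}\Big(1+\frac{\E e^{\mathrm ih(y-1/4)}-1}d\Big)^n
=\exp\Big(-\frac\tau2-\frac3{32}-\frac{\mathrm ih}{64}+O(h^2)\Big).
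\]
So $\E S\le-c\,dh$ for large $n$, with $c=c(\tau)>0$. Changing one observation
changes $S$ by at most $2h$, and $S$ is $\sqrt\tau$-Lipschitz in each $g_j$. The
Efron--Stein inequality gives $\mathrm{Var}\,S=O(d)$. Since
$dh/\sqrt d=d/\sqrt n\to\infty$, we get $\PP(S<0)\to1$. But $S$ is an odd function
of the estimation error, so this event has probability at most $1/2$ under every
$\Nor(w^*,V)$. \qed

\subsection{The Proof of Theorem~\ref{thm:lower}}

The likelihood of each $p_j$ is a polynomial, usually of low degree. We
extrapolate to a complex value of $p_j$, where the Gaussian model grows faster
than such polynomials can.

\paragraph{The prior.}
Put $\lambda=n/d\ge1$, $\rho=8K$, $\omega=4\lambda$, $M=2e(\rho+1)$ and
$D=\lceil8eM\lambda\rceil$. Let $p_1,\dots,p_d$ be independent and uniform on
$\{0,1/D,\dots,1\}$. Let $\ell_0,\dots,\ell_D$ be the Lagrange basis polynomials
of these nodes, evaluated at $-\mathrm i\rho$, and define
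$\pi(m/D)=(D+1)\ell_m$. Then
\begin{equation}\label{eq:lag}
\E[\pi(p_j)P(p_j)]=P(-\mathrm i\rho)\quad
\text{for every polynomial $P$ of degree at most $D$},
\end{equation}
and
\[
\E|\pi(p_j)|=\sum_{m=0}^D|\ell_m|
\le\sum_{m=0}^D\frac{(\rho+1)^DD^D}{m!\,(D-m)!}\le M^D.
\]
In particular, $\max|\pi|\le(2M)^D\le\sqrt d$ when $\lambda\le c_K\log d$ and
$c_K$ is small. Consider
\[
S=\frac1d\sum_{j=1}^d\pi(p_j)\exp(\mathrm i\omega\sqrt d\,\hat w_j).
\]

\paragraph{The Gaussian model.}
Suppose that $\hat w\sim\Nor(w^*,(K/n)I)$ given $p$. Then the variables
$\sqrt d\,\hat w_j\sim\Nor(p_j,K/\lambda)$ are conditionally independent. The
terms of $S$ are independent and identically distributed, so
$\E|S-\E S|\le1$ and
$\E S=e^{-8K\lambda}\,\E[\pi(p_1)e^{\mathrm i\omega p_1}]$. Applying
\eqref{eq:lag} to the Taylor polynomial of the exponential gives
\[
\big|\E[\pi(p_1)e^{\mathrm i\omega p_1}]-e^{\omega\rho}\big|
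\le\sum_{m>D}\frac{\omega^m}{m!}(M^D+\rho^m)
\le2\sum_{m>D}\Big(\frac{e\omega M}m\Big)^m\le1.
\]
Thus $|\E S|\ge e^{24K\lambda}-1$, and $\PP(|S|>e^{20K\lambda})\ge0.99$.

\paragraph{An actual estimator.}
Given the data and the randomness of the estimator, the $p_j$ are independent.
Hence
\[
\E|S|\le1+\frac1d\sum_{j=1}^d\E\big|\E[\pi(p_j)\mid\text{data}]\big|.
\]
Let $n_j\sim\mathrm{Bin}(n,1/d)$ count the observations with $x=\sqrt d\,e_j$. It
is independent of $p$, and
\[
\E\big|\E[\pi(p_j)\mid\text{data}]\big|
=\sum_k\PP(n_j=k)\sum_{m=0}^k\binom km
\big|\E[\pi(p_j)\,p_j^m(1-p_j)^{k-m}]\big|.
\]
For $k\le D$, the inner sum equals
$(\rho+|1+\mathrm i\rho|)^k\le(1+2\rho)^k$ by \eqref{eq:lag}. For $k>D$, it is at
most $M^D$. Moreover, $\E(1+2\rho)^{n_j}\le e^{2\rho\lambda}$ and
$\PP(n_j>D)\le(e\lambda/D)^D\le M^{-D}$. So $\E|S|\le e^{16K\lambda}+2$, and
$\PP(|S|>e^{20K\lambda})\le0.02$.

The two joint laws of $(p,\hat w)$ are therefore at distance at least $0.9$.
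They share the marginal law of $p$, so the conditional laws are at distance at
least $0.9$ for some $p$. \qed

\section{Significance Test}\label{app:test}

Let $(\hat w,\hat V)$ satisfy \eqref{eq:main}, and let $\alpha$ be the
significance level.

\textbf{1. Model Test.} To test $H_0:w_S^*=0$ for a set $S$ of features of any
size, reject when $\hat w_S^T(\hat V_{SS})^{-1}\hat w_S$ exceeds the $1-\alpha$
quantile of $\chi^2_{|S|}$. Under $H_0$, the rejection probability lies in
$[\alpha-\delta,\alpha+\delta]$.

\textbf{2. Coefficient Test.} To test $H_0:w_j^*=0$, reject when
$|\hat w_j|/\hat V_{jj}^{1/2}$ exceeds the $1-\alpha/2$ quantile of $\Nor(0,1)$.
The same bounds hold.

\textbf{3. General Procedures.} Consider any procedure that takes a vector and a
covariance matrix as input, and any loss with values in $[0,1]$. Examples are the
false discovery proportion and the indicator that a data-selected interval misses
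its target. Suppose that the expected loss is at most $\alpha$ in the model
$\Nor(w,V)$, for all $w$ and $V$. Then the expected loss on the input
$(\hat w,\hat V)$ is at most $\alpha+\delta$.

Each statement follows by integrating a function with values in $[0,1]$ against
the two laws in \eqref{eq:main}.

\end{document}
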